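\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathbb B}
\newcommand{\calT}{\mathcal T}
\newcommand{\calO}{\mathcal O}
\newcommand{\calV}{\mathcal V}
\newcommand{\calR}{\mathcal R}
\newcommand{\calX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title[Rank conditions for neutral transport networks]{Rank conditions for approximate controllability of neutral transport networks with delays inside the edges}
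\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study approximate controllability of the full state, history included, of neutral transport networks with finitely many controls. The coefficients are constant, the delays are matrix measures acting inside the edges, and the longest delay is assumed nondegenerate. We prove that three rank conditions on finite matrices are sufficient: a Hautus test, a test on the vertex matrix, and a test at the singular frequencies created by the delays. They are also necessary if the input delay is shorter than the state delay and the large characteristic roots at each singular frequency are asymptotically collinear. Collinearity holds for almost every neutral system, and it cannot be dropped. For boundary controlled networks with a single delay that acts edge by edge with real coefficients, we obtain a necessary and sufficient criterion for every graph and for variable velocities.
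\end{abstract}

\maketitle

\section{Introduction}

This paper gives a finite rank test for the approximate controllability of the network system
\begin{equation}\label{sys}
\begin{cases}
\partial_t\varrho(t,x)=c\,\partial_x\varrho(t,x)+q\varrho(t,x)+\displaystyle\int_{[-r,0]}d\gamma(\theta)\,z(t+\theta,x),\\[2mm]
\varrho(t,1)=\B\varrho(t,0)+Kv(t),\\[1mm]
\varrho(t,x)=z(t,x)-\displaystyle\int_{[-r,0]}d\eta(\theta)\,z(t+\theta,x)-\int_{[-r,0]}d\vartheta(\theta)\,u(t+\theta),
\end{cases}
\end{equation}
for $t\ge0$ and $x\in(0,1)$. The vector $z(t,x)\in\C^m$ lists the densities on the $m$ edges of a graph. The velocities $c=\diag(c_j)$ are positive constants, and $q,\B,K$ are constant matrices, of which $\B$ describes the transmission at the vertices. The delays $\eta,\gamma,\vartheta$ are finite matrix measures, and $\eta,\gamma$ have no atom at $0$. The controls are $v(t)\in\C^{n_0}$ and $u(t)\in\C^{n_1}$, where $n_1=0$ is allowed. The state is $(\varrho(t),z_t,u_t)$, with $z_t=z(t+\cdot)$ and $u_t=u(t+\cdot)$ on $[-r,0]$.

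For delay equations in $\C^m$, approximate controllability is characterized by a Hautus test and a rank condition attached to the longest delay. This is due to Manitius \cite{Man}, Salamon \cite{Sal} and Yamamoto \cite{Yam}, and was developed for difference equations in \cite{CFMS1,Fue}. For networks without delay in the edges we refer to \cite{EK} and to Chitour, Fueyo, Mazanti and Sigalotti \cite{CFMS2}. The latter authors obtain a Hautus criterion, and show that their vertex controlled flows can be controllable only on unions of cycles. Hyperbolic systems with internal couplings are surveyed in \cite{HO}. In all these works the state is a function of one real variable. In \eqref{sys} it contains a function on the rectangle $(-r,0)\times(0,1)$, and the characteristic determinant typically has essential singularities or infinite order.

System \eqref{sys} was studied by El Gantouh and Hadd \cite{EH}, within a larger class having operator coefficients. They treat well-posedness, give a duality test over the infinite-dimensional dual space \cite[Theorem 4.1]{EH}, and state as their main result a rank condition \cite[Theorem 4.3]{EH}. That condition asks a matrix with finitely many rows to have rank equal to the dimension of the annihilator of one vector. For a network this dimension is infinite, so the condition is never met, although controllable networks exist (see Remark \ref{rem:source}). To our knowledge, no valid finite rank criterion for \eqref{sys} was available.

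Theorem \ref{main} provides one. Under a nondegeneracy assumption \textbf{(H)} on the longest delay, three rank conditions imply approximate controllability. They are also necessary if $\vartheta$ has no mass near $-r$ and all singular points are collinear in the sense of Definition \ref{def:split}. The graph, the number of controls and the exponent $p\in(1,\infty)$ are arbitrary, and the delays may couple all the edges. For almost every neutral system with distinct velocities and such an input delay, the test reduces to the Hautus condition and $\rank[\B,K]=m$ (Corollary \ref{cor:generic}). For one real delay acting edge by edge and boundary controls, we decide every case, with variable coefficients (Corollary \ref{cor:edge}). It turns out that delays can remove the topological obstruction of \cite{CFMS2}. We do not treat operator-valued delays, or variable coefficients combined with delays that couple the edges.

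The proof of sufficiency follows the classical plan of showing that an annihilating functional produces an entire function, which must then vanish. Its last step is modelled on Henry's theorem on small solutions \cite{Hen}. Our third condition is a relative of the regularity conditions of Birkhoff and Langer \cite{BL} and of Malamud and Oridoroga \cite{MO}, but it is imposed on the exact spectral projections and not on their limits. This is what allows us to prove necessity, by constructing dual solutions as contour integrals of boundary layers. We also use Domar's iteration for subharmonic functions \cite{Dom}.

Section \ref{sec:back} collects the function theory that we need. Section \ref{sec:wp} deals with well-posedness, duality and the singular frequencies. The rank criterion is stated and proved in Section \ref{sec:main}, and Section \ref{sec:app} applies it to networks with variable velocities.

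\section{Some background on holomorphic functions}\label{sec:back}

Holomorphic functions may take values in a Banach space, and $C$ denotes constants that may change. We use the Phragm\'en--Lindel\"of theorem \cite{Lev}: a function of order less than $\pi/\beta$ in a sector of opening $\beta$ is bounded by its supremum on the boundary. Applied in two quadrants and then in a half-plane, it gives the following fact.
\begin{itemize}
\item[\textbf{(PL)}] If $G$ is entire of exponential type, $\|G\|\le C_0$ on $i\mathbb R$, and $G(-\tau)=O(e^{T\tau})$ as $\tau\to+\infty$, then $\|G(\mu)\|\le C_0e^{T|\Re\mu|}$ for $\Re\mu\le0$.
\end{itemize}
Let $\mathsf h_U$ be the hyperbolic distance, of curvature $-1$, in a plane domain $U$. By Schwarz's lemma its density is at most $2/\operatorname{dist}(\cdot,\partial U)$. The next two lemmas are standard in nature.

\begin{lemma}\label{lem:div}
Let $F$ (scalar) and $G$ be holomorphic on a hyperbolic domain $U$, with $|F|\le e^b$ and $\|FG\|\le e^b$. If $F(\mu_0)\ne0$, then
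\[
\log\|G(\mu)\|\le e^{\mathsf h_U(\mu,\mu_0)}\big(b-\log|F(\mu_0)|\big),\qquad\mu\in U.
\]
\end{lemma}
\begin{proof}
Replace $F$ by $e^{-b}F$ and lift to the unit disc, with $0$ above $\mu_0$. Let $F_0$ be $F$ divided by its Blaschke product. Then $|F_0|\le1$ and $\|F_0G\|\le1$. Apply Harnack's inequality to the nonnegative harmonic function $-\log|F_0|$.
\end{proof}

For $b>0$ and large $R$, put
\[
\Omega(b,R)=\{\mu:\ \Re\mu<-1-2b/r,\ |e^{-r\mu}|>e^R|\mu|^b\},\qquad \xi(\mu)=-r\mu-b\log(-\mu).
\]
On the half-plane $\Re\mu\le-1-2b/r$ we have $|\xi'+r|\le r/2$, so $\xi$ is bi-Lipschitz there. Also $\Re\xi$ is bounded above on the boundary line. Hence $\xi$ maps $\Omega(b,R)$ conformally onto $\{\Re\xi>R\}$, and $|\xi|$ is comparable to $|\mu|$.

\begin{lemma}\label{lem:log}
Let $F\not\equiv0$ be holomorphic on $\Omega(b,R)$, with $|F|\le1$.
\begin{itemize}
\item[(a)] The set where $|F(\mu)|<e^{-|\mu|^4}$ has finite area.
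\item[(b)] If $G$ is holomorphic and $FG$ is bounded, then $\log\|G(\mu)\|\le C|\mu|^2/(\Re\xi(\mu)-R)$.
\item[(c)] There is no horizontal half-line along which $F=O(\exp(-\eps e^{r|\Re\mu|}))$ with $\eps>0$.
\end{itemize}
\end{lemma}
\begin{proof}
The logarithm of the modulus of a nonzero bounded holomorphic function on the disc is area integrable. Transferring this to $\Omega(b,R)$ gives $\int|\mu|^{-4}\log(1/|F|)<\infty$, whence (a). Part (b) is Lemma \ref{lem:div} in a half-plane. For (c), the domain contains a right-angled sector bisected by a tail of the half-line, and squaring maps this sector onto a half-plane. A bounded holomorphic function on a half-plane that decays faster than every exponential along the axis is zero.
\end{proof}

Finally, if $P$ is a spectral projection of an $m\times m$ matrix $A$, Newton's interpolation formula gives
\begin{equation}\label{exp}
\|e^AP\|\le C\|P\|(1+\|A\|)^{m-1}\max\{e^{\Re\lambda}:\lambda\text{ is an eigenvalue belonging to }P\}.
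\end{equation}

\section{Well-posedness, duality and singular frequencies}\label{sec:wp}

Fix $1<p<\infty$, with conjugate exponent $p'$, and put
\[
X=L^p(0,1;\C^m),\qquad \calX=X\times L^p(-r,0;X)\times L^p(-r,0;\C^{n_1}).
\]
We need only solutions with zero initial data; for the semigroup see \cite[Section 3]{EH}. Work in $L^p(0,\infty;X)$ with the weight $e^{-\omega t}$. By the method of characteristics, the transport problem with a given source and boundary input has a unique solution $\varrho$, continuous and exponentially bounded in $X$. The map from the source to $\varrho$ has norm $O(1/\omega)$. So the last line of \eqref{sys} is a fixed point equation for $z$, with Lipschitz constant at most $C/\omega+\int e^{\omega\theta}d|\eta|$. This is less than $1$ for large $\omega$. Thus compactly supported $L^p$ controls produce a unique state, continuous and exponentially bounded in $\calX$.

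\begin{definition}
System \eqref{sys} is \emph{approximately controllable} if the subspace of states reached from $0$, at all times $t\ge0$, is dense in $\calX$.
\end{definition}

This is the strongest of the notions in \cite[Definition 4.1]{EH}. Define the entire matrix functions
\[
N(\mu)=I-\int e^{\mu\theta}d\eta,\quad L(\mu)=\int e^{\mu\theta}d\gamma,\quad k(\mu)=\int e^{\mu\theta}d\vartheta,\quad M=c^{-1}\big((\mu-q)N-L\big).
\]
Outside the discrete set $Z=\{\det N=0\}$, put
\[
W=c^{-1}LN^{-1},\qquad H=MN^{-1}=c^{-1}(\mu-q)-W,\qquad \Delta=I-\B e^{-H}.
\]
Since $\|e^{-xH}\|$ is controlled by the Hermitian part of $H$, we can choose $\omega$ so large that
\begin{equation}\label{right}
\|N^{-1}\|\le2,\quad \|\B e^{-H}\|\le\tfrac12,\quad \|e^{-xH}\|\le Ce^{-x\Re\mu/\max c_j}\qquad(\Re\mu\ge\omega,\ 0\le x\le1).
\end{equation}

Dual objects are \emph{row} vectors. A prime denotes $\partial_x$, and a bar denotes $\int_0^1dx$. Let
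\begin{gather*}
\calV=\{w\in W^{1,p'}(0,1;\C^{1\times m}):\ w(0)=w(1)\B,\ w(1)K=0\},\\
\calT(\mu)w=w'N(\mu)+wM(\mu),\qquad \calO(\mu)w=\int_0^1\big(w'+wc^{-1}(\mu-q)\big)dx\;k(\mu).
\end{gather*}
If $w'+wH=g$ and $H$ is invertible, integration over $[0,1]$ gives
\begin{equation}\label{O}
\calO w=(\bar g+\bar wW)k=\bar g(I+H^{-1}W)k-\big(w(1)-w(0)\big)H^{-1}Wk .
\end{equation}
We therefore introduce the matrix
\[
\mathbf K(\mu)=\big[K,\ (I-\B)H^{-1}Wk\big],
\]
which is just $K$ when $u$ is absent.

For $(f,\phi,\psi)\in\calX'$, write $\hat\phi(\mu)=\int_{-r}^0e^{\mu\theta}\phi(\theta)d\theta$, define $\hat\psi$ likewise, and put $g=f+\hat\phi N^{-1}$. The problem $w'+wH=g$, $w(0)=w(1)\B$ has a unique solution $w(\mu)=w(\mu,\cdot)$ wherever $\det\Delta(\mu)\ne0$. Its trace $a(\mu)=w(\mu,1)$ is given by
\begin{equation}\label{a}
a\Delta=\int_0^1g(y)e^{(y-1)H}dy,
\end{equation}
and
\begin{equation}\label{voc}
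w(x)=a\B e^{-xH}+\int_0^xg(y)e^{(y-x)H}dy=ae^{(1-x)H}-\int_x^1g(y)e^{(y-x)H}dy .
\end{equation}
Thus $w$ is meromorphic on the connected set $\C\setminus Z$. The following is a concrete form of \cite[Theorem 4.1]{EH}.

\begin{lemma}\label{lem:dual}
The functional $(f,\phi,\psi)$ annihilates all reachable states if and only if, for $\Re\mu$ large,
\begin{equation}\label{ann}
w(\mu)\in\calV,\qquad \calT(\mu)w(\mu)=fN+\hat\phi,\qquad \calO(\mu)w(\mu)=\bar fk-\hat\psi .
\end{equation}
\end{lemma}
\begin{proof}
The Laplace transform of the state is $(\hat\varrho,e^{\mu\cdot}\hat z,e^{\mu\cdot}\hat u)$, where
\[
\hat z=N^{-1}(\hat\varrho+k\hat u),\qquad \hat\varrho'=H\hat\varrho-Wk\hat u,\qquad \hat\varrho(1)=\B\hat\varrho(0)+K\hat v .
\]
Integrating by parts, we find that the functional takes on it the value
\[
\int_0^1g\hat\varrho\,dx+\big((\bar g-\bar f)k+\hat\psi\big)\hat u=aK\hat v+\big(\calO w-\bar fk+\hat\psi\big)\hat u .
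\]
The vectors $\hat u(\mu),\hat v(\mu)$ are arbitrary, and the middle equation of \eqref{ann} is the equation defining $w$.
\end{proof}

By a \emph{dual solution} we mean $V\in C^1([0,\infty);\calV)$, exponentially bounded together with $\partial_tV$, such that $y=V'+\partial_tVc^{-1}-Vc^{-1}q$ satisfies, for $t>r$,
\begin{equation}\label{dual}
y(t)=\int y(t+\theta)\,d\eta(\theta)+\int V(t+\theta)c^{-1}d\gamma(\theta),\qquad \int\bar y(t+\theta)\,d\vartheta(\theta)=0 .
\end{equation}
For $V=e^{\mu t}w_0$, these equations read $\calT(\mu)w_0=0$ and $\calO(\mu)w_0=0$.

\begin{lemma}\label{lem:sol}
If there is a nonzero dual solution, then \eqref{sys} is not approximately controllable.
\end{lemma}
\begin{proof}
Extend $V$ and $y$ by zero to $t<0$. In each equation of \eqref{dual}, the left side minus the right side is then supported in $[0,r]$. Call these differences $\phi(-t)$ and $-\psi(-t)$, and put $f=V(0,\cdot)c^{-1}$. The Laplace transform $w$ of $V$ satisfies \eqref{ann}, so $(f,\phi,\psi)$ annihilates the reachable states. This functional is nonzero, since otherwise $w=0$ by \eqref{a} and \eqref{voc}.
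\end{proof}

Our nondegeneracy assumption divides the edges into neutral and retarded ones.
\begin{itemize}
\item[\textbf{(H)}] There is a set $J\subset\{1,\dots,m\}$, with coordinate projection $\Pi$, such that $\eta=\Pi\eta\Pi$. The $J\times J$ block of $\eta(\{-r\})$ and the $J^c\times J^c$ block of $\gamma(\{-r\})$ are invertible. The measure $\gamma(I-\Pi)$ has no mass in $(-r,-r+\delta)$, for some $\delta\in(0,r)$.
\end{itemize}
When $J$ contains every edge, \textbf{(H)} says only that $\eta(\{-r\})$ is invertible. Put
\[
S=c^{-1}\gamma(\{-r\})(I-\Pi).
\]
With $\zeta=e^{-r\mu}$, the $J\times J$ block of $N/\zeta$ tends to that of $-\eta(\{-r\})$ as $\Re\mu\to-\infty$, uniformly in $\Im\mu$. After enlarging $\omega$, we obtain for $\Re\mu\le-\omega$
\begin{equation}\label{left}
\begin{gathered}
N^{-1}(I-\Pi)=I-\Pi,\qquad N^{-1}\Pi=O(|\zeta|^{-1}),\\
H=\mu c^{-1}-\zeta S+E,\qquad E\Pi=O(1),\qquad E=O(|\zeta|^{1-\delta/r}).
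\end{gathered}
\end{equation}

The \emph{singular points} are the elements of $Z\cup\{\infty\}$. To each we attach a large parameter $\zeta$ and a domain $U_s$, in which $R$ is a sufficiently large constant depending on $s$.
\begin{itemize}
\item For $s\in Z$, put $\mu=s+\zeta^{-m!}$ and $U_s=\{|\zeta|>R\}$. By Puiseux's theorem the eigenvalues of $H$ are meromorphic in $\zeta$ at infinity. The bounded ones are called \emph{slow}.
\item For $s=\infty$, put $\zeta=e^{-r\mu}$ and $U_\infty=\Omega(5,R)$. There $H/\zeta=-S+O(|\zeta|^{-\eps})$ for some $\eps>0$. The $|J|$ eigenvalues of $H$ that are $o(\zeta)$ are called \emph{slow}.
\end{itemize}
In both cases the remaining, \emph{fast}, eigenvalues have the form
\begin{equation}\label{fast}
\lambda=\sigma\zeta^l\big(1+O(|\zeta|^{-\eps})\big),\qquad\sigma\ne0,\quad l\in\{1,2,\dots\},\quad\eps>0 .
\end{equation}
At $\infty$ we have $l=1$, and $-\sigma$ runs through the nonzero eigenvalues of $S$.

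\begin{definition}\label{def:split}
An angle $\alpha$ is \emph{admissible} at $s$ if $\Re(\sigma e^{il\alpha})\ne0$ for every fast eigenvalue. It determines a \emph{splitting} $I=P_0+P_++P_-$. Here $P_0$ is the spectral projection of $H$ for the slow eigenvalues, and $P_\pm$ is the one for the fast eigenvalues with $\pm\Re(\sigma e^{il\alpha})>0$. The point $s$ is \emph{collinear} if the quotient of any two fast eigenvalues tends to a finite real limit.
\end{definition}

All but finitely many angles modulo $2\pi$ are admissible, and each $s$ has finitely many splittings. A collinear point has at most two. A function on $U_s$ is called \emph{moderate} if its norm is at most $|\zeta|^C$ for some $C$.

\begin{lemma}\label{lem:mod}
Assume \textbf{(H)}. The matrices $N^{-1}$, $W$, $H$, $H^{-1}$, $\mathbf K$, $P_0$, $P_\pm$ and $e^{xH}P_0$, $|x|\le1$, are holomorphic and moderate on $U_s$.
\end{lemma}
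\begin{proof}
Let $s\in Z$. Note that $\det H\not\equiv0$, since $H/\mu\to c^{-1}$ as $\mu\to+\infty$. The projections are polynomials in $H$ whose coefficients are rational in the eigenvalues. So all the matrices except the last are meromorphic at $\zeta=\infty$, and \eqref{exp} handles the last.

Let $s=\infty$. The projections are Riesz projections of $H/\zeta$ for separated clusters, hence holomorphic and bounded. Index the blocks for $J,J^c$ by $1,2$, and let $\lambda$ be slow. By \eqref{left}, $(H_{22}-\lambda)^{-1}=O(|\zeta|^{-1})$, $H_{12}=O(|\zeta|)$ and $H_{21}=O(1)$. So $\lambda$ is an eigenvalue of
\[
H_{11}-H_{12}(H_{22}-\lambda)^{-1}H_{21}=\mu\diag(c_j^{-1})_{j\in J}+O(1),
\]
and $\lambda=\mu/c_j+O(1)$ for some $j$. Therefore $|\Re\lambda|\le C\log|\zeta|$ and $|\det H|\ge1$. The claim follows from \eqref{left} and \eqref{exp}.
\end{proof}

\section{A rank criterion for approximate controllability}\label{sec:main}

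\subsection{Statement}
Suppose that the polynomial $\lambda\mapsto\det(\lambda N(\mu)+M(\mu))$ is nonzero, of degree $d(\mu)\le m$. By the Weierstrass form of a regular pencil \cite[Chapter XII]{Gan}, the solutions of $w'N(\mu)+wM(\mu)=0$ form a space of dimension $d(\mu)$. Let the rows of $Y_\mu(x)$ be a basis of this space. Consider the following conditions.
\begin{itemize}
\item[\textbf{(R1)}] For every $\mu\in\C$ the above polynomial is nonzero, and
\[
\rank\big[Y_\mu(0)-Y_\mu(1)\B,\ Y_\mu(1)K,\ \calO(\mu)Y_\mu\big]=d(\mu).
\]
\item[\textbf{(R2)}] $\rank[\B,\ S,\ K]=m$.
\item[\textbf{(R3)}] For every singular point $s$ and every splitting at $s$, the matrix
\[
\calR=\big[\Delta P_0+P_+-\B P_-,\ \mathbf K\big]
\]
has rank $m$ at some point of $U_s$.
\end{itemize}
If $\mu\notin Z$ and $u$ is absent, \textbf{(R1)} is the Hautus test $\rank[\Delta(\mu),K]=m$. Condition \textbf{(R3)} holds at any point without fast eigenvalues, because $\det\Delta\not\equiv0$.

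\begin{theorem}\label{main}
Assume \textbf{(H)}.
\begin{itemize}
\item[(a)] If \textbf{(R1)}--\textbf{(R3)} hold, then \eqref{sys} is approximately controllable.
\item[(b)] If \eqref{sys} is approximately controllable, then \textbf{(R1)} holds, and \textbf{(R3)} holds at every collinear singular point. If in addition $\vartheta$ has no mass in a neighbourhood of $-r$, then \textbf{(R2)} holds.
\end{itemize}
In particular, if all singular points are collinear and $\vartheta$ has no mass near $-r$, approximate controllability is equivalent to \textbf{(R1)}--\textbf{(R3)}.
\end{theorem}

We first observe that \textbf{(R1)} is equivalent to the following statement:
\begin{equation}\label{inj}
\text{for every }\mu\in\C,\qquad w_0\in\calV,\ \ \calT(\mu)w_0=0,\ \ \calO(\mu)w_0=0\quad\Longrightarrow\quad w_0=0 .
\end{equation}
This is clear when the pencil is regular. If it is singular, some nonzero polynomial row $\pi$ satisfies $\pi(\lambda)(\lambda N+M)=0$. Then $w_0=\pi(d/dx)\chi'$, with $0\ne\chi\in C_c^\infty(0,1)$, violates \eqref{inj}.

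\subsection{Proof of sufficiency}
Let $(f,\phi,\psi)$ annihilate the reachable states. By Lemma \ref{lem:dual} and analytic continuation, \eqref{ann} holds on $\C\setminus Z$ away from the poles of $w$. The right-hand sides in \eqref{ann} are entire. So the leading Laurent coefficient of $w$ at a pole would violate \eqref{inj}. Hence $w$ is holomorphic on $\C\setminus Z$, and for the same reason it cannot have a pole at a point of $Z$. Below, $\|w\|$ is the supremum norm in $x$.

\medskip\noindent\emph{Step 1: an inequality near a singular point.}
Fix $s$ and a splitting. By \textbf{(R3)}, $\calR$ has an $m\times m$ minor $F\not\equiv0$, which is moderate. Let $\kappa$ be the minimum of $\pm\Re\lambda$ over the eigenvalues $\lambda$ belonging to $P_\pm$, with $\kappa=\infty$ if there are none. We claim that, at the points of $U_s$ where $\kappa\ge0$,
\begin{equation}\label{key}
|F|\,\|w\|\le|\zeta|^C\big(1+e^{-\kappa}\|w\|\big).
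\end{equation}
At such points $e^{\mp xH}P_\pm$ is moderate for $0\le x\le1$, by \eqref{exp}. So is $g$ in $L^{p'}$. Multiplying \eqref{a} by $P_0+P_++e^HP_-$ shows that
\[
a\big(\Delta P_0+P_+-\B P_-\big)+a\big(e^HP_--\B e^{-H}P_+\big)
\]
is moderate. The matrix in the second term has norm at most $|\zeta|^Ce^{-\kappa}$. Moreover $a\mathbf K$ is moderate, by \eqref{O} and \eqref{ann}. Cramer's rule gives $|F||a|\le|\zeta|^C(1+e^{-\kappa}|a|)$. Now use the first formula in \eqref{voc} for $w(P_0+P_+)$ and the second for $wP_-$. They give $\|w\|\le|\zeta|^C(1+|a|)$, and \eqref{key} follows.

\medskip\noindent\emph{Step 2: $w$ is entire.}
Let $s\in Z$. By \eqref{a} and \eqref{voc}, both $\det\Delta$ and $(\det\Delta)w$ are $O(\exp|\zeta|^C)$ on $U_s$. Fix $\zeta_0\in U_s$ with $\det\Delta\ne0$. In the annulus $R<|\zeta|<2R_1$, the points with $|\zeta|=R_1$ lie at hyperbolic distance $O(\log R_1)$ from $\zeta_0$. So Lemma \ref{lem:div} shows that $w$ has finite order at $\zeta=\infty$.

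Consider a ray $\arg\zeta=\alpha$ with $\alpha$ admissible, and the splitting that it determines. Along the ray, $\kappa$ grows at least linearly in $|\zeta|$. Also $1/F$ has at most polynomial growth, since $F$ is meromorphic at $\zeta=\infty$. By \eqref{key}, $w$ grows at most polynomially on the ray. Finitely many such rays cut $U_s$ into arbitrarily narrow sectors, so $w$ is moderate by the Phragm\'en--Lindel\"of theorem. So is $w'=g-wH$. Thus $s$ is at worst a pole of the $\calV$-valued function $w$, and hence it is removable.

\medskip\noindent\emph{Step 3: a rough bound.}
By \eqref{right}, $w$ is bounded on $\Re\mu\ge\omega$. We show that, for some $A>0$,
\begin{equation}\label{rough}
\log\|w(\mu)\|\le e^{A\Lambda}\qquad\text{whenever }\Re\mu\ge-\Lambda,\quad\Lambda\ge\omega+1 .
\end{equation}
The translates $\det N(\cdot+in)$, $n\in\mathbb Z$, form a normal family. By \eqref{right}, none of its limits vanishes identically, so each limit has finitely many zeros in a compact set. A compactness argument therefore gives $\eps_0>0$ and $y_n\in[n,n+1]$ such that $|\det N|\ge\eps_0$ for $|\Re\mu|\le\omega$ and $|\Im\mu-y_n|<\eps_0$. Together with \eqref{right} and \eqref{left}, this bounds $N^{-1}$, uniformly in $\Lambda$, on the domain
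\[
U=\{-\Lambda-1<\Re\mu<-\omega\}\cup\bigcup_n\{-\Lambda-1<\Re\mu<\omega+2,\ |\Im\mu-y_n|<\eps_0\}.
\]
On $U$, the Hermitian part of $H$ and the norm of $g$ are $O(e^{r\Lambda})$. So $\det\Delta$ and $(\det\Delta)w$ are bounded by $\exp(Ce^{r\Lambda})$. At the points $\omega+1+iy_n$ we have $|\det\Delta|\ge2^{-m}$. Every point of the line $\Re\mu=-\Lambda$, and of the segments $[-\Lambda,\omega]+iy_n$, is within hyperbolic distance $C\Lambda$ of one of them. Lemma \ref{lem:div} gives \eqref{rough} on this line and these segments. The maximum principle gives it in the rectangles between them.

\medskip\noindent\emph{Step 4: $w$ is of exponential type.}
Work on $U_\infty$. Multiply the minor chosen for each splitting by a negative power of $\zeta$, so that its modulus is at most $1$, and let $F$ now denote the product of these functions. Then \eqref{key} holds with this $F$ for all splittings, with one exponent $C_1$. The function
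\[
\Psi=\log^+\frac{\|Fw\|}{2|\zeta|^{C_1}}
\]
is subharmonic. Put $\eps=e^{-4A}$. The points at which $\arg\zeta=-r\Im\mu$ is not admissible form a periodic family of horizontal lines. Surround these lines by bands so thin that they cover at most a fraction $\eps/2$ of any unit disc. Outside the bands, the splitting determined by $\arg\zeta$ has $\kappa\ge\eps_1|\zeta|$ for large $|\zeta|$, with a fixed $\eps_1>0$. Outside a set of finite area, Lemma \ref{lem:log}(a) gives $|F|\ge e^{-|\mu|^4}\ge e^{-|\zeta|^{4/5}}$. When both estimates hold and $|\zeta|$ is large, the last term in \eqref{key} is at most $|F|\|w\|/2$, so $\Psi=0$.

Thus, on every unit disc in $U_\infty$ far from the origin, $\Psi$ vanishes outside a fraction $\eps$ of the area. By the mean value inequality, its value at the centre is at most $\eps$ times its supremum on the disc. We iterate this, following \cite{Dom}. If $\mu\in\Omega(10,R')$ and $R'$ is large, the disc of radius $|\Re\mu|/2$ about $\mu$ lies in $U_\infty$ and far from the origin. With \eqref{rough} we get
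\[
\Psi(\mu)\le\eps^{|\Re\mu|/2-1}e^{2A|\Re\mu|}=e^{4A}.
\]
So $F\zeta^{-n}w$ is bounded on $\Omega(10,R')$ for some $n$. Lemma \ref{lem:log}(b), with $b=10$, yields
\begin{equation}\label{fine}
\log\|w(\mu)\|\le C|\mu|+\frac{C|\mu|^2}{\Re\xi(\mu)-R'}\qquad\text{on }\Omega(10,R').
\end{equation}
Outside $\Omega(10,R'+1)$ we have $\Re\mu\ge-C\log(2+|\mu|)$. So \eqref{rough} and \eqref{fine} show that $w$ has finite order. By \eqref{fine}, for each $\beta<\pi/2$ there is $T>0$ such that $e^{T\mu}w$ is bounded for $|\arg(-\mu)|\le\beta$. This function is also bounded on $i\mathbb R$. Taking $\beta$ close to $\pi/2$ and applying the Phragm\'en--Lindel\"of theorem in the two remaining sectors, we obtain
\begin{equation}\label{type}
\|w(\mu)\|\le Ce^{T|\Re\mu|}\qquad(\Re\mu\le0).
\end{equation}

\medskip\noindent\emph{Step 5: $w=0$.}
We show that \eqref{type} implies the same bound with $T_1=\max(T-\delta,0)$ in place of $T$. Let $\mu=-\tau$ with $\tau\to+\infty$, so that $\zeta=e^{r\tau}$. By \eqref{left},
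\begin{equation}\label{neg}
\zeta wS=w'-\tau wc^{-1}+wE-g,\qquad\|g\|_{p'}=O(\zeta),\qquad\|g\Pi\|_{p'}=O(1).
\end{equation}
For a column $\chi\in C_c^\infty(0,1;\C^m)$, integration by parts gives $\int_0^1wS\chi\,dx=O(e^{T_1\tau})$. On $i\mathbb R$ this integral is at most $C\|\chi\|_1$, with $C$ independent of $\chi$. By \textbf{(PL)}, it is at most $C\|\chi\|_1e^{T_1\tau}$ at $\mu=-\tau$. Hence $\|wS\|\le Ce^{T_1\tau}$.

For $j\in J$, column $j$ of \eqref{neg} reads $w_j'-\tau w_j/c_j=(g-wE)_j$. The right side has $L^{p'}$ norm at most $C(1+\|w\|)$. Solving from $x=1$ and using H\"older's inequality, we find
\[
\big|w_j(x)-a_je^{-\tau(1-x)/c_j}\big|\le C\Theta,\qquad\Theta:=\tau^{-1/p}\|w\|+e^{T_1\tau}.
\]
By \textbf{(H)}, every row $y$ satisfies $|y|\le C(|y\Pi|+|yS|)$. It follows that $\|w\|\le C(|a|+\Theta)$ and $|a\B|=|w(\mu,0)|\le C\Theta$. We also have $|aS|\le C\Theta$ and $aK=0$. So \textbf{(R2)} gives $|a|\le C\Theta$, and then $\|w\|\le C\Theta$. For large $\tau$ this means $\|w\|\le Ce^{T_1\tau}$, and \textbf{(PL)} gives \eqref{type} with $T_1$.

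After finitely many repetitions we reach $T=0$. Then $w$ is bounded, hence constant. By \eqref{right} and \eqref{voc} it tends to $0$ as $\mu\to+\infty$, so $w=0$. Now \eqref{ann} gives $fN+\hat\phi=0$. Letting $\mu\to+\infty$ yields $f=0$, and then $\phi=0$ and $\psi=0$. This proves part (a). \qed

\subsection{Proof of necessity}
In each case we construct a nonzero dual solution and apply Lemma \ref{lem:sol}. If \textbf{(R1)} fails, take $V=e^{\mu t}w_0$, where $w_0$ violates \eqref{inj}.

\medskip\noindent\emph{Failure of \textbf{(R2)}.}
Let $a\ne0$ satisfy $a[\B,S,K]=0$. Choose $0<\eps<\min(\delta,1/\max c_j)$ such that $\vartheta$ has no mass in $[-r,-r+\eps]$. Let $\eta_\eps,\gamma_\eps$ be the restrictions of $\eta,\gamma$ to this interval, translated to $[0,\eps]$. Write $(V\star\Gamma)(t)=\int V(t+\tau)\,d\Gamma(\tau)$. If $V$ vanishes for $t\ge\eps$, the second equation of \eqref{dual} holds, and the first follows from
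\[
y\star\eta_\eps+V\star c^{-1}\gamma_\eps=0 .
\]
The columns outside $J$ say that $VS=0$, which determines $V$ as a linear function of $V\Pi$. For small $\eps$, a Neumann series inverts the $J\times J$ block of $\eta_\eps$ in the convolution algebra of finite measures on $[0,\infty)$. So the columns in $J$ hold provided that
\[
V_j'+c_j^{-1}\partial_tV_j=(V\star\Gamma)_j\qquad(j\in J),
\]
for a certain finite matrix measure $\Gamma$ on $[0,\infty)$. Take $0\ne\chi\in C_c^\infty(0,\eps)$ and solve, under the constraint $VS=0$,
\[
V_j(t,x)=a_j\chi\Big(t+\frac{1-x}{c_j}\Big)-\int_x^1(V\star\Gamma)_j\Big(t+\frac{x_1-x}{c_j},x_1\Big)dx_1\qquad(j\in J).
\]
This is a Volterra system in $x$. Its Picard iterates converge uniformly, together with all their $t$-derivatives, and the differential equation then gives the regularity in $x$. All iterates vanish where $t+(1-x)/\max c_j\ge\eps$. Hence $V=0$ for $t\ge\eps$, and $V(t,0)=0$ for $t\ge0$. Since $aS=0$, we have $V(t,1)=\chi(t)a$. Since $a\B=0$ and $aK=0$, we have $V(t)\in\calV$. So $V$ is a nonzero dual solution.

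\medskip\noindent\emph{Failure of \textbf{(R3)} at a collinear point.}
Suppose that $\rank\calR<m$ throughout $U_s$, for some splitting with angle $\alpha$. Cramer's rule gives a holomorphic moderate row $a\not\equiv0$ with $a\calR=0$. Multiplying by the projections, we get
\begin{equation}\label{null}
a\Delta P_0=0,\qquad aP_+=0,\qquad a\B P_-=0,\qquad a\mathbf K=0 .
\end{equation}
By collinearity, the fast eigenvalues share one exponent $l$, and their coefficients $\sigma$ lie on a line through $0$. Choose $\sigma_*$ on this line with $|\sigma_*|=\min|\sigma|$ and $\Re(\sigma_*e^{il\alpha})>0$, and put $\nu=\sigma_*\zeta^l$. On a half-plane $\Re\nu\ge R_0$, with $R_0$ large, choose holomorphic branches of $\zeta$ and $\mu$. They stay in $U_s$, since for $s=\infty$ we have $\mu=O(\log|\nu|)$. In both cases $\Re\mu$ is bounded above. The eigenvalues belonging to $P_\pm$ have the form $\pm t_i\nu+O(|\nu|^{\beta_0})$, with $t_i\ge1$ and $0<\beta_0<1$. By \eqref{exp},
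\[
\|e^{\mp xH}P_\pm\|\le\exp(-x\Re\nu+C|\nu|^{\beta_0})\qquad(0\le x\le1).
\]
Define
\[
w_\nu(x)=a(P_0+P_-)e^{(1-x)H}+a\B P_+e^{-xH}.
\]
Then $\calT(\mu)w_\nu=0$, and $w_\nu$ has $C^1$ norm at most $\exp(C|\nu|^{\beta_0})$. From \eqref{null},
\[
w_\nu(1)=a+a\B P_+e^{-H},\qquad w_\nu(0)=a\B+aP_-e^{H}.
\]
Using also \eqref{O} and $a\mathbf K=0$, we see that the four holomorphic functions
\begin{equation}\label{err}
w_\nu(1)-a,\qquad w_\nu(0)-w_\nu(1)\B,\qquad w_\nu(1)K,\qquad\calO(\mu)w_\nu
\end{equation}
are bounded by $\exp(-\Re\nu+C|\nu|^{\beta_0})$.

Fix $\beta\in(\beta_0,1)$. For $0<\eps<1$ and $t\ge0$, set
\[
V_\eps(t,x)=\int_{\Re\nu=R_0}e^{\mu t+\eps\nu-\nu^\beta}w_\nu(x)\,d\nu .
\]
Since $\Re\nu^\beta\ge|\nu|^\beta\cos(\beta\pi/2)$, this integral and its $t$-derivatives converge in $C^1[0,1]$ and are exponentially bounded. If $w_\nu$ is replaced by any of the functions \eqref{err}, the integral is zero, as we see by moving the line to $\Re\nu=+\infty$. Hence $V_\eps$ is a dual solution, and
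\[
V_\eps(0,1)=\Phi(\eps),\qquad\Phi(\eps):=\int_{\Re\nu=R_0}e^{\eps\nu-\nu^\beta}a\,d\nu .
\]
The function $\Phi$ is defined for all $\eps>0$, is $O(e^{R_0\eps})$, and has Laplace transform $2\pi i\,e^{-\nu^\beta}a$. If it vanished on $(0,1)$, we would have $a=O(e^{-\nu/2})$ as $\nu\to+\infty$. For $s\in Z$ this is impossible, because $a$ is meromorphic at $\zeta=\infty$ and nonzero. For $s=\infty$ it contradicts Lemma \ref{lem:log}(c), applied to a nonzero component of $\zeta^{-n}a$ with $n$ large. So some $V_\eps$ is nonzero. This completes the proof of Theorem \ref{main}. \qed

\subsection{Generic neutral systems}

\begin{corollary}\label{cor:generic}
Suppose that $\eta(\{-r\})$ is invertible and that
\begin{equation}\label{trace}
\tr\big(c^{-1}L(s)\adj N(s)\big)\ne0\qquad\text{for all }s\in Z .
\end{equation}
Then all singular points are collinear. If also the $c_j$ are distinct and $\vartheta$ has no mass near $-r$, then \eqref{sys} is approximately controllable if and only if \textbf{(R1)} holds and $\rank[\B,K]=m$.

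With all other data fixed, the invertibility and \eqref{trace} hold for almost every pair of complex matrices $(\eta(\{-r\}),\gamma(\{-r\}))$.
\end{corollary}
\begin{proof}
Here \textbf{(H)} holds with $\Pi=I$ and $S=0$, so there are no fast eigenvalues at $\infty$. At $s\in Z$, the coefficient of $\lambda^{m-1}$ in $\det(\lambda N+M)$ is minus the trace in \eqref{trace}. So exactly one eigenvalue is fast, and $s$ is collinear. Let $P$ be the projection for this eigenvalue.

It remains to deduce \textbf{(R3)} from $\rank[\B,K]=m$. The first block of $\calR$ is either
\[
I-\B e^{-H}(I-P)\qquad\text{or}\qquad\big(e^H(I-P)-\B\big)\big(e^{-H}(I-P)+P\big),
\]
and the last factor is invertible. As $\mu\to\pm\infty$ along the real axis, $H=\mu c^{-1}+O(1)$. Since the $c_j$ are distinct, the eigenvalues are then simple and their projections are bounded. In particular the discriminant of $H$ is a nonzero meromorphic function, so $P$ continues analytically along a path to either end of the real axis. As $\mu\to+\infty$, the first matrix tends to $I$. As $\mu\to-\infty$, $[e^H(I-P)-\B,K]$ tends to $[-\B,K]$, which has rank $m$. So in neither case can all maximal minors of $\calR$ vanish near $s$.

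For the last claim, write $N=N_0-e^{-r\mu}\eta(\{-r\})$. The matrices $Q$ of corank at least $2$ form a variety of codimension $4$, which is empty if $m=1$. So the values $e^{r\mu}(N_0(\mu)-Q)$, $\mu\in\C$, form a null set. For $\eta(\{-r\})$ outside this set, $\adj N(s)\ne0$ at each of the countably many $s\in Z$. Each trace in \eqref{trace} is then a nonconstant affine function of $\gamma(\{-r\})$, and Fubini's theorem concludes the proof.
\end{proof}

\begin{example}\label{ex:noncol}
Collinearity cannot be dropped from Theorem \ref{main}(b). Take $m=2$, $c=I$, $q=0$, $\B=e_2e_1^\top$, $K=e_1$, and no $u$. Let $\eta$ and $\gamma$ be the atoms $I$ and $\diag(1,i)$ at $-r$. Then \textbf{(R1)} and \textbf{(R2)} hold. Near $s\in Z$ we have $H=\diag(\lambda_1,\lambda_2)$, with $\lambda_1=\tilde\zeta+O(1)$ and $\lambda_2=i\tilde\zeta+O(1)$, where $\tilde\zeta=-1/(r(\mu-s))$. The splitting $P_+=e_1e_1^\top$, $P_-=e_2e_2^\top$ violates \textbf{(R3)}.

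However, an annihilating functional gives $a_1=0$ and
\[
a_2=\int_0^1g_2(y)e^{(y-1)\lambda_2}dy=-\int_0^1g_1(y)e^{y\lambda_1}dy .
\]
So $a_2$ has order at most one in $\tilde\zeta$ and is moderate in three quadrants. By the Phragm\'en--Lindel\"of theorem it is moderate in the fourth as well. Solving for each $w_j$ from the appropriate endpoint shows that $w$ is moderate. This replaces Step 2, and Steps 3--5 use \textbf{(R3)} only at $\infty$, where it holds. The system is therefore approximately controllable.
\end{example}

\section{Application: networks with variable velocities}\label{sec:app}

We now let the delay act edge by edge and allow the coefficients to depend on $x$:
\begin{equation}\label{edge}
\begin{cases}
\partial_t\varrho_j=c_j(x)\partial_x\varrho_j+q_j(x)\varrho_j+\ell_jz_j(t-r,x),\\
\varrho_j(t,x)=z_j(t,x)-d_jz_j(t-r,x),\qquad j=1,\dots,m,\\
\varrho(t,1)=\B\varrho(t,0)+Kv(t).
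\end{cases}
\end{equation}
Here $d_j,\ell_j\in\mathbb R$, $c_j>0$, and $c_j,1/c_j,q_j\in L^\infty(0,1)$. The matrices $\B$ and $K$ are arbitrary. Kirchhoff conditions correspond to $\B=c(1)^{-1}(\mathcal I_w^-)^\top\mathcal I^+c(0)$, with the incidence matrices of \cite[Section 5]{EH}. Put
\[
\tau_j=\int_0^1\frac{dx}{c_j},\qquad b_j=\int_0^1\frac{q_j}{c_j}\,dx,\qquad H(\mu)=\diag\Big(\tau_j\mu-b_j-\frac{\tau_j\ell_j}{e^{r\mu}-d_j}\Big).
\]
For $d\in\C$, let $Q_d^\pm$ be the coordinate projection onto $\{j:d_j=d,\ \pm\ell_j>0\}$. Put $Q_d=Q_d^++Q_d^-$ and $\Delta_d=(I-\B e^{-H})(I-Q_d)$. Note that $\Delta_d$ is holomorphic at the points where $e^{r\mu}=d$.

\begin{corollary}\label{cor:edge}
System \eqref{edge} is approximately controllable in $X\times L^p(-r,0;X)$ if and only if all $\ell_j$ are nonzero and the following conditions hold.
\begin{itemize}
\item[(i)] $\rank[\Delta_d(\mu),\ Q_d,\ \B Q_d,\ K]=m$ for every $\mu\in\C$, where $d=e^{r\mu}$.
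\item[(ii)] $\rank[\B,\ Q_0,\ K]=m$.
\item[(iii)] For each $d\in\{d_1,\dots,d_m\}$ and each choice of sign, $[\Delta_d(\mu)+Q_d^\pm-\B Q_d^\mp,\ K]$ has rank $m$ for some $\mu$.
\end{itemize}
\end{corollary}
\begin{proof}
On edge $j$, use the variable $\tilde x=\tau_j^{-1}\int_0^xc_j^{-1}$, and multiply $z_j$ and $\varrho_j$ by $\exp(\int_0^xq_j/c_j-b_j\tilde x)$. This is an isomorphism of $X$ that preserves boundary values and commutes with the delay terms. It turns \eqref{edge} into \eqref{sys}, with $c=\diag(1/\tau_j)$, $q=\diag(b_j/\tau_j)$ and the matrix $H$ above.

Suppose that $\ell_j=0$. If $d_j=e^{rs}$ for some $s$, then $e^{st}\chi(x)e_j^\top$ is a dual solution for every $\chi\in C_c^\infty(0,1)$. If $d_j=0$, then $\chi(t,x)e_j^\top$ is one for every $\chi\in C_c^\infty((0,r)\times(0,1))$. So the system is not approximately controllable.

Now let all $\ell_j$ be nonzero. Then \textbf{(H)} holds with $\Pi=I-Q_0$, and \textbf{(R2)} is (ii). For $d=e^{r\mu}$, the equation $\calT(\mu)w=0$ forces $wQ_d=0$ and is a diagonal differential equation for the other components. So \textbf{(R1)} is (i). At $s\in Z$ with $e^{rs}=d$, the fast eigenvalues are asymptotic to $-\tau_j\ell_j/(rd(\mu-s))$, for $d_j=d$. At $\infty$ they are asymptotic to $-\tau_j\ell_je^{-r\mu}$, for $d_j=0$. Hence every singular point is collinear, and the splittings are $(I-Q_d,Q_d^\pm,Q_d^\mp)$. By analytic continuation, \textbf{(R3)} is (iii). Apply Theorem \ref{main}.
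\end{proof}

\begin{example}
Consider one vertex carrying two loops, with $c_j=1$ and $q_j=0$. The arriving mass and one scalar control are distributed with weights $\mathsf w_1,\mathsf w_2>0$. Thus $K=(\mathsf w_1,\mathsf w_2)^\top$ and $\B=K\,(1,1)$. Without delay, $\varrho_1/\mathsf w_1=\varrho_2/\mathsf w_2$ for all reachable states, so even the component $\varrho$ is not approximately controllable.

Now include the delays. Modulo the range of $K$, the matrix $\B$ vanishes and each of $e_1,e_2$ spans the quotient. So (i) always holds, (ii) says that $Q_0\ne0$, and (iii) says that no $Q_d^\pm$ equals $I$. The full state is therefore approximately controllable in exactly two cases:
\begin{itemize}
\item $d_1=d_2=0$ and $\ell_1\ell_2<0$;
\item exactly one of $d_1,d_2$ is zero, and $\ell_1\ell_2\ne0$.
\end{itemize}
This also shows that neither \textbf{(R2)} nor \textbf{(R3)} follows from the other two conditions. For \textbf{(R2)}, take $d_1,d_2$ distinct and nonzero. For \textbf{(R3)}, take $d_1=d_2=0$ and $\ell_1,\ell_2>0$.
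\end{example}

\begin{remark}\label{rem:source}
Take a single edge, with $\partial_tz=\partial_xz+\ell z(t-r)$ and $z(t,1)=v(t)$. By Corollary \ref{cor:edge}, it is approximately controllable exactly when $\ell\ne0$. In that case it is a controllable system that does not meet the rank condition of \cite[Theorem 4.3]{EH}.

For $\ell=0$, the functions $e^{-\mu(1-x)}$, $\mu\in\C$, span a dense subspace of $X$, yet the reachable histories are not dense. So the functional $\hat\phi(\mu)$ cannot be replaced by one independent of $\mu$, which is the step taken in the proof of \cite[Theorem 4.2]{EH}.

Finally, every history reached by a time $T<nr$ satisfies $(\partial_\theta-\partial_x)^nz_t=0$. So no single time serves for all targets, and the union over all times in the definition of controllability is essential.
\end{remark}

\end{document}
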